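# Exact Solvers for Discrete Diffusion Models: Zero Error within a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in uniform discrete diffusion models currently involves a choice. Exact simulation has no discretization error, but its number of score evaluations is random and unbounded. The $\tau$-leaping method and its high-order refinements have a prescribed cost, but their bias vanishes only in the limit. We show that this choice can be avoided. We construct a solver on a fixed time grid that makes $O(d\log^2(dS))$ evaluations on every run and, given the exact score, samples any distribution on $[S]^d$ exactly. It has no truncation, discretization or early-stopping error. With a learned score it remains a high-accuracy sampler, assuming only a score-entropy bound at the grid times. The budget is optimal up to logarithms: every exact fixed-grid solver needs more than $d/2$ evaluations, even on an arbitrarily small open set of targets. Finally, if the grid has only $L\le d/3$ points and $S\ge d$, the optimal budget is $S^{\Theta(d/L)}$.

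## 1 Introduction

Discrete diffusion models [1, 2] generate categorical data, such as text, graphs and molecules, by reversing a continuous-time Markov chain. The reverse rates come from a neural network, so the cost of inference is measured by the number of score evaluations.

Ren et al. [3] sort inference methods into two classes. *Exact simulation* [4] follows the backward process jump by jump and offers no guarantee within a finite budget. *Approximate methods* work on a time grid and accept a discretization error. They improve the second class with the $\theta$-RK-2 and $\theta$-Trapezoidal schemes, for which they state the bound
$$D_{\rm KL}(p_\delta\|\widehat q)\lesssim e^{-T}+(\epsilon_{\rm I}+\epsilon_{\rm II})T+\kappa^2T .$$
Even when the score errors $\epsilon_{\rm I},\epsilon_{\rm II}$ vanish, three errors remain, due to the horizon $T$, the step size $\kappa$ and the early-stopping time $\delta$. We ask whether the two classes are really disjoint.

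> *Can a solver on a fixed time grid, with a hard cap on its evaluations, have no error at all? How small can the cap be?*

For masked diffusion, the chain rule gives such a solver with $d$ evaluations [5, 6]. Uniform diffusion offers no such chain rule. Its backward process starts at infinite time, can jump arbitrarily often, and has rates that may blow up at time zero. Querying all $S^d$ states works, and we show that at a single noise level one cannot do much better. With about $d$ noise levels, however, the cost collapses.

**Our Contributions.**

- We introduce the *two-draft method*, which is *exact for every target* and makes $O(d\log^2(dS))$ evaluations *on every run* (Theorem 5.3).
- We prove that it is *stable*. With a learned score and $O(d\log^2(dS/\gamma))$ evaluations, its total variation error is $O(\gamma)$ plus an estimation term. No positivity, smoothness or mixing assumption is needed (Theorem 5.4).
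- We prove a *nearly matching lower bound* for all finite grids, and determine the *trade-off between grid size and budget* for large vocabularies (Theorems 5.6 and 5.7).

### 1.1 Related Works

**Solvers for Uniform Discrete Diffusion.** Uniformization [4, 7] has unbounded cost and retains the truncation error. To reach total variation error $\gamma$, $\tau$-leaping uses $\widetilde O(d/\gamma^2)$ steps [8], and a modified sampler replaces $d$ by the dual total correlation [9]. Gibbs correctors [10] reduce the dependence on $1/\gamma$ to polylogarithmic, at the price of an inverse spectral gap that depends on the target. All of these budgets diverge as $\gamma\to0$. To our knowledge, zero error within a fixed budget has not been studied for this model.

**High-Accuracy Schemes and Lower Bounds.** Polynomial interpolation in time gives high-accuracy samplers for continuous diffusion [11, 12], and our path simulation borrows this idea. The query lower bounds of [13, 14] concern constant error and approximate score oracles. Ours concerns zero error and exact scores. It uses a classical device from the theory of ridge functions [15]: a sum of functions, each constant in some direction, is annihilated by a product of difference operators.

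**Perfect Sampling.** The reductions of Jerrum, Valiant and Vazirani [16] and of Göbel et al. [17] produce exact samplers from approximate information. The former may report failure, and the latter occasionally enters an exponentially expensive branch. A hard cap permits neither. We use two known Monte Carlo ideas. Importance weights on path space with an auxiliary kernel come from [18, 19]. Reshaping a distribution by choosing between two independent drafts appears in tournament sampling [20] and multi-draft speculative decoding [21]. What we add is an exactly unbiased weight that is close to one on every run, including runs that jump too often or end outside the support.

## 2 Preliminaries

### 2.1 Uniform Discrete Diffusion Models

Let $\mathbb X=[S]^d$ with $S\ge2$. Write $|x-y|$ for the Hamming distance, and $z\sim x$ if $|z-x|=1$. The forward generator has $Q(z,x)=1/S$ for $z\sim x$ and total jump rate $D=d(S-1)/S$. Its kernel $K_t=e^{tQ}$ is
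$$K_t(x,y)=c_t\lambda_t^{|x-y|},\qquad \lambda_t=\frac{e^t-1}{e^t-1+S},\qquad c_t=\big(1+(S-1)\lambda_t\big)^{-d}.$$
The target $p_0$ is arbitrary, and $p_t=K_tp_0$. The score is $s_t(x,z)=p_t(z)/p_t(x)$ for $z\sim x$.

We use forward time throughout. The backward process runs in decreasing $t$ and jumps from $x$ to $z$ at rate $s_t(x,z)/S$. By the forward equation, its total rate $R_t(x)=S^{-1}\sum_{z\sim x}s_t(x,z)$ satisfies
$$\partial_t\log p_t(x)=R_t(x)-D. \tag{2.1}$$

### 2.2 Distance Polynomials

For $x\in\mathbb X$, define
$$P_x(\lambda)=\sum_y p_0(y)\lambda^{|x-y|}.$$
This polynomial has nonnegative coefficients and degree at most $d$. It satisfies
$$P_x(1)=1,\qquad P_x(0)=p_0(x),\qquad p_t(x)=c_tP_x(\lambda_t).$$

If $|x-y|=j$, the numbers of neighbors of $x$ at distance $j-1$, $j$ and $j+1$ from $y$ are $j$, $j(S-2)$ and $(d-j)(S-1)$. Summing over $y$ gives, with $\lambda=\lambda_t$,
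$$\sum_{z\sim x}s_t(x,z)=(1-\lambda)\big(1+(S-1)\lambda\big)\frac{P_x'(\lambda)}{P_x(\lambda)}+d(S-1)\lambda. \tag{2.2}$$
One exact score evaluation therefore reveals one value of $P_x'/P_x$.

## 3 Fixed-Budget Schemes for Discrete Diffusion Model Inference

**Definition 3.1 (Fixed-Grid Solver).** A *fixed-grid solver* is a randomized adaptive algorithm together with a finite set of times in $(0,\infty)$, its *grid*, chosen independently of $p_0$. An *evaluation* at a grid time $t$ and a state $x$ returns the nonnegative vector $(\widehat s_t(x,z))_{z\sim x}$. The solver has *budget* $N$ if every run makes at most $N$ evaluations and returns an element of $\mathbb X$. It is *exact* if its output has law $p_0$, for every $p_0$, whenever $\widehat s=s$.

Only evaluations are counted. Computation with real numbers and sampling from explicitly known laws are free. The $\tau$-leaping, $\theta$-RK-2 and $\theta$-Trapezoidal methods are fixed-grid solvers. The grid may be arbitrarily large, so the definition also covers any capped method whose time input is a floating-point number.

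## 4 Algorithms: Exact Inference Schemes

Fix $\gamma\in(0,1/100]$. This parameter matters only for learned scores, and $\gamma=1/100$ suffices for exactness. Set
$$\Gamma=\frac{dS}{\gamma},\qquad B=\lceil16d\log\Gamma\rceil,\qquad M=\lceil30d\log\Gamma\rceil,\qquad m=\Big\lceil\log_2\frac{72B}{\gamma}\Big\rceil .$$
Define times $\delta,\tau,T$ by
$$\lambda_\delta=\Gamma^{-3},\qquad \lambda_\tau=\frac1{dS},\qquad \lambda_T=e^{-\gamma/(2d)}.$$
Divide $[\log\lambda_\delta,\log\lambda_T]$ into $M$ equal *cells*, each of length at most $1/(10d)$. The grid consists of the times corresponding to the $m$ Chebyshev points of each cell, endpoints included. Let $\Lambda=1+\log m$, which bounds their Lebesgue constant.

### 4.1 Three Subroutines

**Path.** On a cell with grid times $t_1,\dots,t_m$ and Lagrange basis $\ell_1,\dots,\ell_m$, set
$$\widetilde s_t(x,z)=\Big(\sum_{j=1}^m\ell_j(\log\lambda_t)\sqrt{\widehat s_{t_j}(x,z)}\Big)^2,\qquad \widetilde R_t(x)=\frac1S\sum_{z\sim x}\widetilde s_t(x,z).$$
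The square makes these rates nonnegative without clamping. Start from a uniform state at time $T$ and run backward to time $\delta$ with rates $\widetilde s/S$. If a $B$-th jump occurs, keep the state fixed from then on.

For a path $\omega$, let $k(\omega)\le B$ be its number of jumps and $x(\omega)$ its state at time $\delta$. Densities of paths refer to counting measure on state sequences and Lebesgue measure on ordered jump times. The simulated path has density
$$q(\omega)=S^{-d}\prod_{\text{jumps }x\to z\text{ at }t}\frac{\widetilde s_t(x,z)}S\;\exp\Big(-\int_{t_*}^T\widetilde R_t(\omega_t)\,dt\Big), \tag{4.1}$$
where $t_*=\delta$ if $k(\omega)<B$, and $t_*$ is the time of the $B$-th jump otherwise. A path visits at most $M+B$ pairs of a cell and a state. Simulating a path, or computing $q$ on a given path, thus costs at most $m(M+B)$ evaluations.

**Likelihood.** Given $x$, evaluate the score at $x$ at $2d-1$ distinct grid times $t_j$. Use (2.2) to convert the answers into values $g_j$ for $P_x'/P_x$. Solve the linear system
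$$P(1)=1,\qquad P'(\lambda_{t_j})=g_jP(\lambda_{t_j}),\qquad \deg P\le d, \tag{4.2}$$
in the least-squares sense, and return $\widehat p_0(x)=\max\{P(0),0\}$.

**Climb.** Given $x$, repeatedly move from the current state $x'$ to the lexicographically first neighbor $z$ with $\widehat s_\delta(x',z)\ge2\Gamma$. Stop when there is no such neighbor, or after $3d$ moves. Call the final state $G(x)$.

### 4.2 The Two-Draft Method

Let $\mu=D(T-\delta)$. Started from $x(\omega)$ at time $\delta$, the forward process has path density
$$f(\omega)=S^{-k(\omega)}e^{-\mu},$$
and its number of jumps is Poisson with mean $\mu$. Let $\pi_<$ and $\pi_=$ be the probabilities that this number is less than $B$ and equal to $B$. Put $\pi(\omega)=\pi_<$ if $k(\omega)<B$, and $\pi(\omega)=\pi_=$ otherwise. With $\beta=e^{-\gamma}c_\delta$, define
$$a(\omega)=\mathbf 1_{k(\omega)<B}\,\min\Big\{1,\ \frac{\beta\,\widehat p_0(x(\omega))f(\omega)}{q(\omega)}\Big\},\qquad r(\omega\mid y)=K_\tau(y,x(\omega))\,\frac{f(\omega)}{2\pi(\omega)},$$
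$$v(y,\omega)=\mathbf 1_{G(x(\omega))=y}\;\frac{q(\omega)\,(1-a(\omega))}{\widehat p_0(y)\,r(\omega\mid y)} .$$
Fractions with denominator zero are set to zero.

The function $r(\cdot\mid y)$ is a positive probability density on paths with at most $B$ jumps. Sampling it needs no evaluations. Draw a state from $K_\tau(y,\cdot)$ and run the forward process from it on $[\delta,T]$, conditioned on $k<B$ or on $k=B$ according to a fair coin.

> **Algorithm 1: Weighted Draft**
> 1. Draw $\omega$ by Path.
> 2. With probability $a(\omega)$, *accept*: set $y=x(\omega)$ and draw a fresh $\omega'\sim r(\cdot\mid y)$.
> 3. Otherwise, *repair*: set $y=G(x(\omega))$ and $\omega'=\omega$.
> 4. Return $y$ and $w=1/\big(\beta\pi_<+\min\{v(y,\omega'),25\gamma\}\big)$.

> **Algorithm 2: Two-Draft Method**
> 1. Run Algorithm 1 twice, independently, to get $(y_1,w_1)$ and $(y_2,w_2)$.
> 2. Output $y_1$ with probability $(1+w_1-w_2)/2$, and $y_2$ otherwise.

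With exact scores, an accepted draft already has law $p_0$. A rejection sampler would restart in the other case, which is why its cost is unbounded. Algorithm 1 instead moves the failed run into the support and records the resulting bias in a weight. Algorithm 2 then cancels that bias.

## 5 Theoretical Analysis

### 5.1 Assumptions

No assumption is made on $p_0$. The next two assumptions are used in separate theorems, and both hold for the exact score.

**Assumption 5.1 (Uniform Accuracy).** At every grid time $t$ and for all $z\sim x$,
$$\Big|\frac{\widehat s_t(x,z)}{s_t(x,z)}-1\Big|\le\eta:=\frac{\gamma}{48\Lambda B}.$$

**Assumption 5.2 (Estimation Error).** At every grid time $t$,
$$\mathbb E_{x\sim p_t}\Big[\frac1S\sum_{z\sim x}\Big(s_t\log\frac{s_t}{\widehat s_t}-s_t+\widehat s_t\Big)(x,z)\Big]\le\epsilon .$$

Assumption 5.2 is the first of the two estimation conditions in [3, Assump. 5.3]. We do not need the second.

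### 5.2 Exactness and Stability Guarantees

**Theorem 5.3 (Exactness within a Fixed Budget).** *Algorithm 2 calls Likelihood at most four times and has budget*
$$N=4m(M+B)+14d=O\big(d\log^2(dS/\gamma)\big).$$
*For every $p_0$, its output has law exactly $p_0$ in each of the following cases:*

1. *$\widehat s=s$ at the grid times.*
2. *Assumption 5.1 holds, and Likelihood is replaced by any routine that returns the true value $p_0(x)$.*

*In particular, there is an exact fixed-grid solver with budget $O(d\log^2(dS))$.*

The proof is in App. B.1. The main step is to show that neither minimum in the algorithm is ever active, so that $w$ is an exact importance weight. In case 2, four exact likelihood values remove the score error as well.

**Theorem 5.4 (Stability).** *Under Assumption 5.2, whatever nonnegative values Likelihood returns, the output law $\widehat q$ of Algorithm 2 satisfies*
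$$\mathrm{TV}(p_0,\widehat q)\le C\big(\gamma+\Lambda\sqrt{\epsilon T}\big),$$
*where $C$ is an absolute constant, $T\le2\log\Gamma$ and $\Lambda=O(\log\log\Gamma)$.*

The proof is in App. B.2. As in [10], the budget is polylogarithmic in $1/\gamma$, but here it involves no spectral gap.

**Remark 5.5 (Conditioning).** System (4.2) is an extrapolation, and we do not claim that it gives useful likelihoods from a learned score. Theorem 5.4 shows that its failure is harmless. Zero error requires the exact information of Theorem 5.3.

### 5.3 Lower Bounds

**Theorem 5.6 (Cost of Exactness).** *Fix $t_0\ge0$ and a nonempty relatively open set $U$ of distributions on $\mathbb X$. Suppose that a fixed-grid solver with budget $N$, given the exact score, has output law $p_{t_0}$ for every $p_0\in U$. Then:*

1. *$N>d/2$.*
2. *If no run uses more than $L\le d$ distinct times, then $N\ge S^{k-1}/k$, where $k=\lfloor d/L\rfloor$.*

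The proof is in App. B.3. It shows that some run of an exact solver must see enough to determine the normalizing constant of the target. Early stopping does not help, and neither does a promise that $p_0$ is almost uniform. With $L=1$, which is the information available to a Gibbs sampler, the budget is at least $S^{d-1}/d$.

**Theorem 5.7 (Grid Size versus Budget).** *On any grid of $L$ distinct times, there is an exact solver with budget*
$$O\big(L\,(dS)^{\lceil2d/L\rceil}\,d\log^2(dS)\big).$$
*For $S\ge d$ and $L\le d/3$, the least budget of an exact solver on any such grid is $S^{\Theta(d/L)}$.*

The proof is in App. B.4. For $S\ge d$, a budget polynomial in $d$ and $S$ is therefore possible if and only if $L=\Omega(d)$, wherever the grid points are placed.

## 6 Conclusion and Future Works

For uniform discrete diffusion, exactness and a predictable cost are compatible. The least budget that achieves both is linear in $d$, up to logarithmic factors in $d$ and $S$. These are results on the number of evaluations. We report no experiments, and our budget exceeds the step counts used in practice.

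Three questions remain open. The first is whether the factor $\log^2(dS)$ can be removed. The second is whether Theorem 5.6 extends to solvers that draw their times from a continuum, since our proof needs finitely many. The third is the sharp form of Theorem 5.7 for small vocabularies.

## A Mathematical Background

### A.1 Standard Tools

**Interpolation** [22, Chs. 11 and 15]. For $m$ Chebyshev points $u_j$ of an interval, $\sum_j|\ell_j(u)|\le1+\frac2\pi\log m\le\Lambda$ on that interval. If $\varphi$ is holomorphic on and inside a circle surrounding the interval, Hermite's formula states that
$$\varphi(u)-\sum_j\ell_j(u)\varphi(u_j)=\frac1{2\pi i}\oint\frac{\varphi(\zeta)}{\zeta-u}\prod_j\frac{u-u_j}{\zeta-u_j}\,d\zeta .$$

**Change of measure** [7]. Let $\mathbb P,\mathbb P'$ be the path laws of two jump processes on $\mathbb X$ with the same initial law and rates $s/S$, $s'/S$, both bounded above and away from zero. Then
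$$D_{\rm KL}(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}\int\frac1S\sum_{z\sim\omega_t}\Big(s_t\log\frac{s_t}{s_t'}-s_t+s_t'\Big)(\omega_t,z)\,dt .$$

**Counting processes.** Suppose a counting process has a continuous compensator with terminal value $A$. Stopping when the compensator reaches $1$ shows that the process has a point with probability at most
$$\mathbb E\min\{1,A\}+\mathbb P(A\ge1)\le2\,\mathbb E\min\{1,A\}.$$

### A.2 Elementary Estimates

Since $c_t\ge e^{-dS\lambda_t}$,
$$c_\delta\ge1-\gamma,\qquad c_\tau\ge e^{-1},\qquad p_\delta(x)\ge c_\delta\lambda_\delta^d\ge\tfrac12\Gamma^{-3d}. \tag{A.1}$$

Both $p_T(x)$ and $S^{-d}$ are averages of the values $K_T(x,\cdot)\in[c_T\lambda_T^d,c_T]$. Hence
$$\big|\log\big(S^dp_T(x)\big)\big|\le\gamma/2. \tag{A.2}$$

From $e^t-1=S\lambda_t/(1-\lambda_t)$ we get $e^T-1\le2\Gamma$ and $e^\delta-1\ge2\Gamma^{-3}$. In particular $T\le2\log\Gamma$. Under $p_t$, each value of a coordinate has conditional probability at least $(1-e^{-t})/S$ given the other coordinates. Thus $R_t(x)\le d/(1-e^{-t})$, and
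$$\int_\delta^T\max_xR_t(x)\,dt\le d\log\frac{e^T-1}{e^\delta-1}\le4d\log\Gamma\le B. \tag{A.3}$$

Finally, $\mu\le2d\log\Gamma\le B/8$, so
$$1-\pi_<\le\frac{\mu^B}{B!}\le(e/8)^B\le e^{-B}\le\Gamma^{-16d}. \tag{A.4}$$
It follows that $1-3\gamma\le\beta\pi_<\le1$. Whatever the score estimate, Algorithm 1 therefore returns a weight
$$w\in[1-25\gamma,\ 1+4\gamma], \tag{A.5}$$
and the probability in Algorithm 2 lies in $[0,1]$.

## B Proofs

We prove the four theorems first and defer the supporting lemmas to App. B.5.

### B.1 Exactness of the Two-Draft Method

*Proof of Theorem 5.3.*

**Budget.** An accepted draft uses the two paths $\omega,\omega'$, one climb, and the likelihoods of $x(\omega)$ and $x(\omega')$. A repaired draft uses one path, one climb, and the likelihoods of $x(\omega)$ and $y$. Each draft thus costs at most $2m(M+B)+3d+2(2d-1)$ evaluations.

By Lemma B.1, case 1 is contained in case 2. We may therefore assume Assumption 5.1 and $\widehat p_0=p_0$.

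**The law of a draft.** If $k(\omega)<B$, Lemma B.3 and the inequality $p_\delta\ge c_\delta p_0$ give $q(\omega)\ge\beta p_0(x(\omega))f(\omega)$. The minimum in $a$ is therefore inactive:
$$q(\omega)a(\omega)=\mathbf 1_{k(\omega)<B}\;\beta\,p_0(x(\omega))f(\omega). \tag{B.1}$$
Integrating over paths with $x(\omega)=y$ shows that the draft is accepted with value $y$ with probability $\beta\pi_<p_0(y)$. Accepted drafts thus contribute
$$\beta\pi_<\,p_0(y)\,r(\omega'\mid y)$$
to the joint density of $(y,\omega')$.

By Lemma B.4, $G$ takes values in the support of $p_0$. Repaired drafts thus contribute
$$\mathbf 1_{G(x(\omega'))=y}\;q(\omega')(1-a(\omega'))=p_0(y)\,r(\omega'\mid y)\,v(y,\omega').$$

Proposition B.5 gives $v\le25\gamma$, so the minimum in the weight is also inactive. The joint density of $(y,\omega')$ is therefore
$$p_0(y)\,r(\omega'\mid y)\big(\beta\pi_<+v(y,\omega')\big)=\frac{p_0(y)\,r(\omega'\mid y)}{w}.$$
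Multiplying by $w$ and integrating over $\omega'$, we obtain
$$\mathbb E\big[w_i\mathbf 1_{y_i=y}\big]=p_0(y),\qquad \mathbb E\,w_i=1\qquad(i=1,2).$$

**The final choice.** By symmetry and independence of the two drafts,
$$\mathbb P(\text{output}=y)=\mathbb E\big[\mathbf 1_{y_1=y}(1+w_1-w_2)\big]=p_0(y)+\mathbb P(y_1=y)\,(1-\mathbb E\,w_2)=p_0(y).\qquad\square$$

### B.2 Stability of the Two-Draft Method

*Proof of Theorem 5.4.* Since $T,\Lambda\ge1$, we may assume $\epsilon\le1$. For $s,s'>0$ and $u=\sqrt{s'/s}$,
$$s\log\frac s{s'}-s+s'=s\big[(u-1)^2+2(u-1-\log u)\big],\qquad 0\le u-1-\log u\le\frac{(u-1)^2}u .$$
The left side is therefore always at least $(\sqrt s-\sqrt{s'})^2$. When $s'\ge s/4$, it is at most $5(\sqrt s-\sqrt{s'})^2$.

**Error of the interpolated rates.** Let
$$H=\int_\delta^T\mathbb E_{x\sim p_t}\Big[\frac1S\sum_{z\sim x}\big(\sqrt{\widetilde s_t}-\sqrt{s_t}\big)^2(x,z)\Big]dt .$$
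Lemma B.2 and the Cauchy–Schwarz inequality give
$$\big(\sqrt{\widetilde s_t}-\sqrt{s_t}\big)^2\le2\Big(\frac\gamma{24B}\Big)^2s_t+2\Lambda\sum_j|\ell_j|\big(\sqrt{\widehat s_{t_j}}-\sqrt{s_{t_j}}\big)^2 .$$
Within a cell, $c_t$ and $P_x(\lambda_t)$ each vary by a factor of at most $e^{1/10}$, so $p_t\le2p_{t_j}$. Assumption 5.2 and (A.3) now yield
$$H\le\gamma^2+4\Lambda^2\epsilon T .$$

**Error of the path law.** Define $s'=\widetilde s$ where $\widetilde s\ge s/4$, and $s'=s$ elsewhere. Let $\mathbb P,\mathbb P',\widetilde{\mathbb P}$ be the laws of the uncapped backward processes started from $p_T$ with scores $s,s',\widetilde s$. Change of measure gives $D_{\rm KL}(\mathbb P\|\mathbb P')\le5H$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{5H/2}$.

Since $\widetilde s\le s'$, we can couple $\widetilde{\mathbb P}$ to $\mathbb P'$ by thinning. The two paths agree until a jump is deleted. The deleted jumps have a compensator with terminal value
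$$A=\int_\delta^T\frac1S\sum_{z\sim\omega_t}(s'_t-\widetilde s_t)(\omega_t,z)\,dt .$$
Pointwise, $s'-\widetilde s\le4(\sqrt s-\sqrt{\widetilde s})^2$, so $\mathbb E_{\mathbb P}A\le4H$. Therefore
$$\mathrm{TV}(\mathbb P',\widetilde{\mathbb P})\le2\,\mathbb E_{\mathbb P'}\min\{1,A\}\le2\,\mathrm{TV}(\mathbb P,\mathbb P')+8H .$$
Total variation is at most one, so these bounds give $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})=O(\sqrt H)$.

The law $\mathbb P$ is the time reversal of the forward process, so its number of jumps is Poisson with mean $\mu$. By (A.2) and (A.4), the uniform start and the cap on jumps each add at most $\gamma$. The law of $x(\omega)$ is thus within $O(\gamma+\sqrt H)$ of $p_\delta$.

**Effect of the corrections.** If $G(x(\omega))=x(\omega)$, the draft equals $x(\omega)$ whatever Likelihood returns. If $G(x)\ne x$, some neighbor $z$ of $x$ satisfies
$$s_\delta(x,z)\ge\Gamma\qquad\text{or}\qquad\big(\sqrt{\widehat s_\delta}-\sqrt{s_\delta}\big)^2(x,z)\ge(\sqrt2-1)^2\,\Gamma .$$
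We have $\mathbb E_{x\sim p_\delta}\sum_{z\sim x}s_\delta(x,z)=d(S-1)$. Markov's inequality and Assumption 5.2 then give
$$\mathbb P_{x\sim p_\delta}\big(G(x)\ne x\big)\le\frac{dS}\Gamma+\frac{6S\epsilon}\Gamma\le7\gamma .$$
Also $\mathrm{TV}(p_\delta,p_0)\le1-c_\delta\le\gamma$. Finally, (A.5) shows that the coin in Algorithm 2 differs from a fair coin by at most $15\gamma$. With a fair coin, the output would have the law of $y_1$. Summing these errors proves the theorem. $\square$

### B.3 The Lower Bound

*Proof of Theorem 5.6.* Let $J$ be a finite sequence of queries $(t,x)$. Call $h\in\mathbb R^{\mathbb X}$ a *blind direction* for $J$ if
$$\sum_yh(y)=1,\qquad (K_th)(z)=0\quad\text{whenever }(t,x)\in J\text{ and }|z-x|\le1 .$$
Adding a multiple of $h$ to an unnormalized target changes its total mass but changes no answer to the queries in $J$.

**Constructing blind directions.** Suppose that $J$ is partitioned into groups $J_l$, where all queries in $J_l$ have the same time $t_l$. Suppose also that there are disjoint sets of coordinates $I_l$ and words $b_l\in[S]^{I_l}$ such that
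$$|b_l-x_{I_l}|\ge2\qquad\text{for all }(t_l,x)\in J_l .$$
Write $K_t^I$ for the forward kernel on the coordinates in $I$. It is invertible, and its inverse preserves total mass. Let $e_b$ be the point mass at $b$, and let $\mathsf u$ be the uniform distribution on the unused coordinates. Define
$$h=\Big(\bigotimes_l\big(K_{t_l}^{I_l}\big)^{-1}e_{b_l}\Big)\otimes\mathsf u .$$
Then $h$ has total mass one. The vector $K_{t_l}h$ has the tensor factor $e_{b_l}$, so it vanishes at every $z$ with $z_{I_l}\ne b_l$. Hence $h$ is blind for $J$.

If conclusion 1 fails, then $2N\le d$. Put each query in its own group, give it two coordinates, and let $b_l$ differ from the queried state in both.

If conclusion 2 fails, then $NkS<S^k$. Group the queries by time and give each group $k$ coordinates. A ball of radius one in $[S]^k$ has at most $kS$ points, so $N$ such balls miss some word $b_l$.

In either case, every query sequence that the solver can produce has a blind direction.

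**Blind directions rule out exactness.** The grid and the budget are finite, so there are finitely many possible query sequences $J_1,\dots,J_n$. Let $h_1,\dots,h_n$ be blind directions for them. Write $Z(\rho)=\sum_x\rho(x)$, and consider the nonempty open cone
$$\mathcal C=\{\rho\in(0,\infty)^{\mathbb X}:\ \rho/Z(\rho)\in U\}.$$

Fix $y\in\mathbb X$. Let $\Phi_i(\rho)$ be the probability that, on the target $\rho/Z(\rho)$, the solver makes exactly the queries $J_i$ and outputs $y$. For each value of the solver's random seed, this event is determined by the answers to $J_i$. Hence $\Phi_i(\rho+\alpha h_i)=\Phi_i(\rho)$ whenever both arguments lie in $\mathcal C$.

Exactness means that on $\mathcal C$,
$$\sum_{i=1}^n\Phi_i(\rho)=\frac{F(\rho)}{Z(\rho)},\qquad F(\rho):=(K_{t_0}\rho)(y).$$
Apply the $n$ commuting difference operators with increments $\alpha h_1,\dots,\alpha h_n$, for small $\alpha$. The $i$-th operator annihilates $\Phi_i$, so the left side vanishes. No regularity of the $\Phi_i$ is needed.

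Now divide by $\alpha^n$ and let $\alpha\to0$. Since $F$ and $Z$ are linear and $Z(h_i)=1$,
$$0=\partial_{h_1}\cdots\partial_{h_n}\frac FZ=\frac{(-1)^nn!}{Z^n}\Big(\frac FZ-\frac1n\sum_{i=1}^nF(h_i)\Big).$$
Thus $F/Z$ is constant on an open set, and $F$ is a multiple of $Z$. This is false, because $K_{t_0}(y,\cdot)$ is not constant. $\square$

**Remark B.0 (Known Marginals).** A denoiser evaluated at pure noise reveals the one-token marginals of $p_0$. Even if these are given for free, the bounds of Theorem 5.6 hold for exact solvers with $d$ replaced by $\lfloor d/2\rfloor$.

To see this, split the coordinates into two halves and construct blind directions $h',h''$ on each half separately. Then
$$h'\otimes\mathsf u+\mathsf u\otimes h''-h'\otimes h''$$
is blind, and its marginal on each half is uniform. Repeat the proof in the linear space of vectors whose marginals on both halves are multiples of uniform. On this space the free information is constant. Moreover $F$ is not a multiple of $Z$ there: if $y=(y',y'')$, the vector $(e_{y'}-\mathsf u)\otimes(e_{y''}-\mathsf u)$ has $Z=0$ and $F>0$.

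### B.4 Grid Size versus Budget

*Proof of Theorem 5.7.* Let $n=\lceil2d/L\rceil$. We simulate an exact evaluation at a state $x$ and an arbitrary time, using only the given grid.

At each of the $L$ grid times $t$, query all states within distance $n$ of $x$. There are at most $(dS)^n$ of them. The answers determine $p_t$, up to a common factor, on the ball of radius $n+1$. For $|z-x|\le1$ and $j\le n$, they therefore determine
$$\frac{\partial_t^jp_t(z)}{p_t(z)}=\frac{(Q^jp_t)(z)}{p_t(z)},$$
and hence the first $n$ derivatives of $\log P_z$ at $\lambda_t$.

Let $P$ be the distance polynomial at $z$ of any other target consistent with these answers. Then $P'P_z-PP_z'$ has $L$ zeros of multiplicity at least $n$. Its degree is at most $2d-2<nL$, so it vanishes identically. Since $P(1)=P_z(1)$, we get $P=P_z$. The answers thus determine $s_t(x,\cdot)$ for all $t$, and Theorem 5.3 gives the stated budget.

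If $S\ge d$ and $L\le d/3$, this budget is $S^{O(d/L)}$. Also $k=\lfloor d/L\rfloor$ satisfies $3\le k\le S$, so Theorem 5.6 gives $N\ge S^{k-2}\ge S^{k/3}$. $\square$

### B.5 Lemmas and Propositions

**Lemma B.1 (Exact Likelihood).** *If $\widehat s=s$ at the grid times, then $\widehat p_0=p_0$.*

*Proof.* By (2.2), $P_x$ solves (4.2). Let $P$ be any solution and put $W=P'P_x-PP_x'$. The coefficient of $\lambda^{2d-1}$ cancels, so $\deg W\le2d-2$. Since $W$ vanishes at $2d-1$ points, $W=0$. Thus $P/P_x$ is constant, and it equals $1$ at $\lambda=1$. $\square$

**Lemma B.2 (Interpolation).** *For $t$ in a cell with grid times $t_j$, and for all $z\sim x$,*
$$\big|\sqrt{\widetilde s_t}-\sqrt{s_t}\big|\le\frac\gamma{24B}\sqrt{s_t}+\sum_j|\ell_j(\log\lambda_t)|\,\big|\sqrt{\widehat s_{t_j}}-\sqrt{s_{t_j}}\big| .$$
*Under Assumption 5.1, $\big|\sqrt{\widetilde s_t/s_t}-1\big|\le\gamma/(12B)$.*

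*Proof.* Let $u_0$ be the center of the cell, and consider the complex disc $|u-u_0|\le1/(4d)$. Every distance polynomial $P$ has nonnegative coefficients and degree at most $d$. On this disc it therefore satisfies
$$\Big|\frac{P(e^u)}{P(e^{u_0})}-1\Big|\le e^{1/4}-1<0.29 .$$
Hence $\varphi(u)=\sqrt{P_z(e^u)/P_x(e^u)}$ is holomorphic near the disc. Any two values of $|\varphi|$ on the disc have ratio at most $1.29/0.71<2$.

Take $u=\log\lambda_t$, so that $\varphi(u)=\sqrt{s_t(x,z)}$. Apply Hermite's formula on the boundary of the disc. There $|u-u_j|\le1/(10d)$, while $|\zeta-u_j|$ and $|\zeta-u|$ are at least $1/(5d)$. The interpolation error is thus at most
$$\tfrac54\cdot2^{-m}\cdot2\varphi(u)\le\frac\gamma{24B}\,\varphi(u).$$
The triangle inequality gives the first claim. Under Assumption 5.1, the sum over $j$ is at most $2\Lambda\eta\,\varphi(u)=\gamma\varphi(u)/(24B)$, which gives the second. $\square$

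**Lemma B.3 (Path Densities).** *Under Assumption 5.1, every path satisfies*
$$e^{-\gamma}\le\frac{q(\omega)}{p_\delta(x(\omega))f(\omega)}\le e^\gamma\quad\text{if }k(\omega)<B,\qquad\qquad q(\omega)\le e^\gamma S^{-B}\quad\text{if }k(\omega)=B .$$

*Proof.* Let $q^\circ$ be the expression (4.1) with $s$, $R$ and $p_T(\omega_T)$ in place of $\widetilde s$, $\widetilde R$ and $S^{-d}$. By (2.1), holding at $x$ during $[t',t]$ contributes the factor $e^{-D(t-t')}p_{t'}(x)/p_t(x)$. A jump $x\to z$ at time $t$ contributes $p_t(z)/(Sp_t(x))$. The product telescopes to
$$q^\circ(\omega)=p_{t_*}(x(\omega))\,S^{-k(\omega)}e^{-D(T-t_*)} .$$
This equals $p_\delta(x(\omega))f(\omega)$ if $k(\omega)<B$, and is at most $S^{-B}$ otherwise.

By Lemma B.2, both $|\log(\widetilde s/s)|$ and $|\widetilde s/s-1|$ are at most $\gamma/(4B)$. In $|\log(q/q^\circ)|$, the initial factor contributes at most $\gamma/2$, by (A.2). The jumps contribute at most $\gamma/4$. The integral contributes at most $\gamma/4$, by (A.3). $\square$

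**Lemma B.4 (Climbing).** *Suppose Assumption 5.1 holds, and that Climb reaches $y=G(x)$ in $j$ moves. Then*
$$c_\delta\,p_0(y)\ge(1-\gamma)\,p_\delta(y)>0,\qquad p_0(y)K_\tau(y,x)\ge\tfrac13\gamma^{-j}p_\delta(x).$$

*Proof.* The scores $\widehat s_\delta$ and $s_\delta$ differ by a factor of at most two. Each move therefore multiplies $p_\delta$ by at least $\Gamma$.

We claim that $s_\delta(y,z)\le4\Gamma$ for all $z\sim y$. If $j<3d$, this follows from the stopping rule. If $j=3d$, then (A.1) gives $p_\delta(y)\ge1/2$, so $s_\delta(y,z)\le2$.

By (2.2), at $\lambda=\lambda_\delta$,
$$\frac{\lambda P_y'(\lambda)}{P_y(\lambda)}\le\frac{\lambda}{1-\lambda}\,4dS\Gamma\le\frac{8\gamma}{\Gamma}\le\gamma .$$
Convexity of $P_y$ gives
$$p_0(y)=P_y(0)\ge P_y(\lambda)-\lambda P_y'(\lambda)\ge(1-\gamma)P_y(\lambda),$$
which is the first inequality. Since $|x-y|\le j$, it follows that
$$p_0(y)K_\tau(y,x)\ge(1-\gamma)\,\Gamma^jp_\delta(x)\cdot e^{-1}(dS)^{-j}\ge\tfrac13\gamma^{-j}p_\delta(x).\qquad\square$$

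**Proposition B.5 (Uniform Bound on the Repair Weight).** *If Assumption 5.1 holds and $\widehat p_0=p_0$, then $0\le v(y,\omega)\le25\gamma$ for all $y$ and $\omega$.*

*Proof.* Write $x=x(\omega)$. We may assume that $y=G(x)$, reached in $j$ moves, since otherwise $v=0$. Then
$$v(y,\omega)=\frac{2\pi(\omega)}{p_0(y)K_\tau(y,x)}\cdot\frac{q(\omega)(1-a(\omega))}{f(\omega)} .$$

(i) *The path is not capped and $j\ge1$.* Lemmas B.3 and B.4 give $v\le6e^\gamma\gamma^j\le7\gamma$.

(ii) *The path is not capped and $j=0$.* Here $y=x$. Identity (B.1), which uses only Lemma B.3, together with Lemmas B.3 and B.4 gives
$$\frac{q(1-a)}f=\frac qf-\beta p_0(x)\le c_\delta\,p_0(x)\Big(\frac{e^\gamma}{1-\gamma}-e^{-\gamma}\Big)\le4\gamma\,p_0(x).$$
Since $K_\tau(x,x)=c_\tau\ge e^{-1}$, we get $v\le8e\gamma<25\gamma$.

(iii) *The path is capped.* Now $\pi(\omega)=e^{-\mu}\mu^B/B!$, and Lemma B.3 gives $q/f\le e^{\gamma+\mu}$. Lemma B.4 and (A.1) give $p_0(y)K_\tau(y,x)\ge\Gamma^{-3d}/6$. By (A.4),
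$$v\le12e^\gamma\,\Gamma^{3d}\,\frac{\mu^B}{B!}\le13\,\Gamma^{-13d}\le\gamma .\qquad\square$$
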